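# Sublinear Margin Maximization under Heavy-Tailed Coordinate Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of an $n\times d$ data matrix must be read to find a linear classifier whose margin is within $\varepsilon$ of the best in a given norm ball. Existing sublinear algorithms need coordinate samples of bounded variance, which confines them to $\ell_q$ balls with $q\le2$. Li et al. (2021) left the case $q>2$ open. For every $q\in(1,\infty)$ and $n,d\ge\mathrm{poly}(1/\varepsilon)$, we show that the query complexity is $\Theta(\varepsilon^{-\max\{q,2\}}(n\log(1/\varepsilon)+d))$, with matching running time. Both bounds are new even for $q=2$. Our main tool is the robust increment that Shibukawa and Ito (2026) developed for heavy-tailed experts. We turn their scale recursion into a coordinate sampler for any unconditional norm. This identifies copies of $\ell_\infty^k$ as the only obstruction to sublinear query complexity in such norms, and it proves the sparsification conjecture of Andoni, Błasiok and Filtser (2023).

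## 1 Introduction

We study margin maximization with entrywise access to the data. Let $B$ be the unit ball of a norm on $\mathbb R^d$, and let $B_*$ be the dual unit ball. The input is a matrix with rows $A_1,\dots,A_n\in B_*$, each an example multiplied by its label. Its margin is
$$\sigma=\max_{x\in B}\min_{i\in[n]}\langle A_i,x\rangle\in[0,1].$$
An *$\varepsilon$-solution* is a vector $x\in B$ with $\min_i\langle A_i,x\rangle\ge\sigma-\varepsilon$. The goal is to find one after reading far fewer than $nd$ entries.

For the $\ell_q$ ball, this problem is also called the $\ell_q$-$\ell_1$ matrix game. Its solution is the linear classifier most robust to $\ell_p$ perturbations of the examples, where $1/p+1/q=1$. Its dual contains the approximate Carathéodory problem in $\ell_p$.

The closest results are those of Clarkson et al. (2012) for $q=2$ and Li et al. (2021) for $1<q\le2$. Both take $O(\varepsilon^{-2}(n+d)\log n)$ time. They estimate each inner product from one random coordinate and pass the estimates to a multiplicative weights algorithm that tolerates bounded variance.

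For $q>2$, the variance is no longer bounded. Suppose that all coordinates of $x$ equal $d^{-1/q}$. Under any sampling distribution, the importance-weighted estimate of $\langle e_j,x\rangle$ has second moment at least $d^{1-2/q}$ for some $j$. An analysis based on variance therefore loses a power of $d$. Shibukawa and Ito (2026) found the same kind of loss when quadratic scales are applied to heavy-tailed experts.

These observations lead to three questions.

- **(Q1)** Can the loss in $d$ be avoided for $q>2$?
- **(Q2)** What is the exact order of the query complexity, including logarithms?
- **(Q3)** Which other norms admit sublinear algorithms?

### 1.1 Contributions

**Table 1.** Randomized query bounds, with $\bar q=\max\{q,2\}$. The quantity $k(\cdot)$ is defined in Section 2. The first three lower bounds assume that $n$ and $d$ are large enough in terms of $\varepsilon$.

| Source | Norm | Upper bound | Lower bound |
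|---|---|---|---|
| Clarkson et al. (2012) | $\ell_2$ | $O(\varepsilon^{-2}(n+d)\log n)$ | $\Omega(\varepsilon^{-2}(n+d))$ |
| Li et al. (2021) | $\ell_q$, $1<q\le2$ | $O(\varepsilon^{-2}(n+d)\log n)$ | $\Omega(n+d)$ |
| Theorems 2 and 9 | $\ell_q$, $1<q<\infty$ | $O(\varepsilon^{-\bar q}(n\log\frac1\varepsilon+d))$ | $\Omega(\varepsilon^{-\bar q}(n\log\frac1\varepsilon+d))$ |
| Theorems 1 and 10 | unconditional | $O(\varepsilon^{-2}k(\frac{\varepsilon}{300})(n+d)\log^2\frac d\varepsilon)$ | $\Omega(n\,k(3\varepsilon))$ |

Our main result determines the query complexity on every $\ell_q$ ball with $1<q<\infty$, up to a constant depending on $q$. The algorithm, Urn Perceptron, tests rows sequentially with truncated samples and revisits a row more often after each mistake on it. The lower bound shows that its factor $\log(1/\varepsilon)$ is necessary.

We then treat every unconditional norm. The scale recursion of Shibukawa and Ito, run against a greedy adversary, produces one sampling distribution that works for all rows in $B_*$. As a consequence, we prove Conjecture 9 of Andoni et al. (2023), reducing their sparsity bound from $k^{O(\log\log k)}\log^2d$ to $2k^3$ (Theorem 5).

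Appendix C adds a quantum algorithm for $q>2$ that makes $\tilde O((\sqrt n+\sqrt d)\,\mathrm{poly}(1/\varepsilon))$ queries.

## 2 Preliminaries

**Notation.** We write $x(j)$ for a coordinate of $x$, and $x_S$ for $x$ with the coordinates outside $S$ set to zero. Scalar functions act on vectors coordinatewise. For $q\in(1,\infty)$, set $p=q/(q-1)$ and $\bar q=\max\{q,2\}$. Hidden constants may depend on $q$ in statements about $\ell_q$, and are universal otherwise.

### 2.1 Setting

A query returns one entry $A_i(j)$, and the norm is known to the algorithm. Let $Q(\varepsilon)$ be the least worst-case number of adaptive queries with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ on every input. Repeating a row does not change the problem, so $Q(\varepsilon)$ is nondecreasing in $n$.

**Unconditional norms.** We assume that $\|x\|$ depends only on $|x|$. The norm and its dual are then monotone in $|x|$. By rescaling columns, we may assume that $\|e_j\|=1$ for all $j$, so that $B$ and $B_*$ lie in $[-1,1]^d$.

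For $\gamma\in(0,1]$, let $k(\gamma)$ be the largest $k$ for which there are $x\in B$ and disjoint sets $S_1,\dots,S_k$ with $\|x_{S_t}\|\ge\gamma$ for all $t$. Such pieces span a copy of $\ell_\infty^k$ with distortion $1/\gamma$, because
$$\gamma\|y\|_\infty\le\Big\|\sum_{t}y(t)x_{S_t}\Big\|\le\|y\|_\infty. \tag{1}$$
For $\ell_q$, we have $k(\gamma)=\min\{d,\lfloor\gamma^{-q}\rfloor\}$.

We also define
$$\rho(N)=\max_{a_1,\dots,a_N\in B_*}\Big\|\Big(\sum_{t}a_t^2\Big)^{1/2}\Big\|_*,\qquad N(\alpha)=\min\{N\ge1:\rho(N)\le\alpha N/5\}.$$
Since $\sqrt N\le\rho(N)\le d\sqrt N$, we have $25/\alpha^2\le N(\alpha)\le\lceil25d^2/\alpha^2\rceil$.

## 3 Related Work

Sublinear algorithms for matrix games go back to Grigoriadis and Khachiyan (1995). Clarkson et al. (2012) introduced clipped $\ell_2$ sampling, and they also slightly reduce the $d$ term in Table 1 by skipping updates. Carmon et al. (2020) exploit sparsity given stronger access to the matrix. Kornowski and Shamir (2024) and Karmarkar et al. (2026) count matrix–vector products, each of which touches every entry.

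**Inner products in general norms.** Andoni et al. (2023) show that $O(\varepsilon^{-\bar q})$ sampled coordinates suffice to estimate one inner product in $\ell_q$. A perceptron that used this estimate for every row in every round would make about $n\varepsilon^{-2\bar q}$ queries. They also identified copies of $\ell_\infty^k$ as the obstruction to sparsification in symmetric norms.

**Robust increments.** Building on Moulin et al. (2025), Shibukawa and Ito (2026) let a single function pay for both truncation and second-order terms, and they grow a scale by adding this function to it. We take both ideas from them. Our use of the scale as a sampling distribution is in the spirit of change-of-density arguments (Maurey, 1974).

**Other ingredients.** Raising the weight of violated constraints is due to Clarkson (1995). Random-walk tests follow Wald (1945), and Feige et al. (1994) used adaptive repetition to avoid union bounds in noisy computation. Our $\ell_q$ learner is a smoothed $p$-norm perceptron (Grove et al., 2001).

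## 4 Lower Bounds

The first bound holds for all $n$ and $d$.

**Theorem 1.** *Let $\varepsilon\in(0,1/3]$. Every unconditional norm satisfies $Q(\varepsilon)\ge n\,k(3\varepsilon)/12$. For $\ell_q$,*
$$Q(\varepsilon)\ge\tfrac1{12}\min\big\{nd,\ \max\{n,d\}\lfloor(3\varepsilon)^{-q}\rfloor\big\}.$$

As in the Euclidean bound of Clarkson et al. (2012), each row hides a spike at a random location. Negating one spike changes the answer, so a constant fraction of the spikes must be found. In particular, $\ell_\infty$ requires $\Omega(nd)$ queries.

**Theorem 2.** *Fix $q\in(1,\infty)$. If $\varepsilon$ is sufficiently small, $n\ge\varepsilon^{-\bar q}$ and $d\ge\varepsilon^{-(2\bar q+p+1)}$, then the $\ell_q$ norm satisfies*
$$Q(\varepsilon)=\Omega\big(\varepsilon^{-\bar q}(n\log(1/\varepsilon)+d)\big).$$

For the logarithm, we hide about $\varepsilon^{-1/2}$ special rows, each of which needs its own correction to $x$. The algorithm must find all of them, so it may overlook each one only with probability polynomially small in $\varepsilon$. Yet a query supplies only $O(\varepsilon^{\bar q})$ nats of evidence that a row is ordinary. Appendix A proves both theorems.

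## 5 Algorithms

### 5.1 Robust Increment Function

Following Shibukawa and Ito (2026), let $\phi_s(y)=\min\{y^2/s,|y|\}$ for $s>0$, and $\phi_0(y)=|y|$. Write $[y]_s=y\,\mathbf 1[|y|\le s]$. The definition gives three properties for $s>0$.

- **(P1)** $\phi_s(y)$ is nonincreasing in $s$, $s\phi_s(y)$ is nondecreasing in $s$, and $\phi_{\lambda s}(\lambda y)=\lambda\phi_s(y)$ for $\lambda>0$.
- **(P2)** $\phi_s(y)\le s^{1-r}|y|^r$ for every $r\in[1,2]$.
- **(P3)** $\phi_s(y)=[y]_s^2/s+|y-[y]_s|$.

By (P3), if $\mathbb E\phi_s(Y)\le\gamma$, then truncating $Y$ at $s$ gives bias at most $\gamma$ and second moment at most $s\gamma$. We use this condition in place of bounded variance.

### 5.2 Coordinate Samplers

An *$(N,\alpha)$-sampler* for $x$ is a random pair $(J,c)\in[d]\times\mathbb R$ such that
$$\mathbb E[c\,e_J]=x\qquad\text{and}\qquad\mathbb E\,\phi_{\alpha N}(c\,a(J))\le\alpha\quad\text{for all }a\in B_*. \tag{2}$$

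**Lemma 3.** *Let $\alpha>0$ and $N=N(\alpha)$. There is a set $\mathcal C\subset\mathbb R$ of size $O(\log(2dN))$ such that every $x\in B$ has an $(N,\alpha)$-sampler with $c\in\mathcal C$.*

*Proof.* Start from $b_0=0\in\mathbb R^d$. While some $a_t\in B_*$ satisfies $\langle|x|,\phi_{b_{t-1}}(a_t)\rangle>\alpha$, set
$$b_t=b_{t-1}+\phi_{b_{t-1}}(a_t).$$
Since $s\phi_s(y)\le y^2$ and $\phi_s(y)\le|y|$, we have $b_t^2\le b_{t-1}^2+3a_t^2$. Hence, for $1\le t\le N$,
$$\alpha t<\langle|x|,b_t\rangle\le\sqrt3\,\rho(N)<\alpha N.$$
The process therefore stops after fewer than $N$ steps. Its final vector $b$ has entries at most $N$, and
$$\langle|x|,\phi_b(a)\rangle\le\alpha\qquad\text{for all }a\in B_*. \tag{3}$$

Round each $b(j)$ up to the grid $\{2^i/d:0\le i\le\lceil\log_2(dN)\rceil\}$. This preserves (3). After rounding,
$$\langle|x|,b\rangle\le2\sqrt3\,\rho(N)+1\le5\rho(N)\le s,\qquad s:=\alpha N.$$
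Choose $(J,c)=(j,\ \mathrm{sgn}(x(j))\,s/b(j))$ with probability $|x(j)|b(j)/s$, and $(1,0)$ with the remaining probability. Then $\mathbb E[c\,e_J]=x$. By (P1), $\mathbb E\phi_s(c\,a(J))$ equals the left side of (3). ∎

The number $N(\alpha)$ can be large only if the norm contains a large copy of $\ell_\infty^k$.

**Lemma 4.** *For $\gamma\in(0,1]$, we have $N(15\gamma)\le\lceil2k(\gamma)/\gamma^2\rceil$.*

*Proof.* Let $k=k(\gamma)$ and fix a nonnegative $x\in B$. Start from $b=0$. While some nonnegative $a\in B_*$ has $\langle x,(a-b)_+\rangle>2\gamma$, replace $b$ by $\max\{b,a\}$.

After $t\ge1$ steps, partition $[d]$ into $S_1,\dots,S_t$ according to which chosen vector attains the maximum. At most $k$ of the pieces $x_{S_u}$ have norm at least $\gamma$, and each has norm at most one. Thus
$$2\gamma t<\langle x,b\rangle\le\sum_{u}\|x_{S_u}\|\le\gamma t+k.$$
So the process stops, and its final vector satisfies $\langle x,b\rangle\le2k$.

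For nonnegative $a_1,\dots,a_N\in B_*$, writing $a_t=\min\{a_t,b\}+(a_t-b)_+$ gives
$$\Big(\sum_ta_t^2\Big)^{1/2}\le\Big(b\sum_ta_t\Big)^{1/2}+\sum_t(a_t-b)_+.$$
Take the inner product with $x$, apply the Cauchy–Schwarz inequality, and maximize over $x$ and the $a_t$. This yields $\rho(N)\le\sqrt{2kN}+2\gamma N$, which is at most $3\gamma N$ when $N\ge2k/\gamma^2$. ∎

Andoni et al. (2023, Conjecture 9) conjectured the following statement for symmetric norms, with error $O(\varepsilon)$ and $k^{O(1)}$ nonzero coordinates.

**Theorem 5.** *Let $\varepsilon\in(0,1]$. Suppose that $\ell_\infty^k$ does not embed linearly with distortion $1/\varepsilon$ into a given unconditional norm. Then, for every $x\in B$, there is a random vector $\hat x$ with at most $\min\{2k/\varepsilon^2,2k^3\}$ nonzero coordinates such that*
$$\mathbb P\big(|\langle a,\hat x-x\rangle|\le135\varepsilon\big)\ge2/3\qquad\text{for every }a\in B_*.$$

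*Proof.* If $k>d$, take $\hat x=x$. Otherwise, (1) gives $k(\varepsilon)\le k-1$. This forces $k\varepsilon>1$, since $\varepsilon(e_1+\dots+e_k)$ cannot lie in $B$. With $\alpha=15\varepsilon$, Lemma 4 gives $N=N(\alpha)\le2k/\varepsilon^2\le2k^3$.

Let $\hat x$ be the average of $N$ independent copies of $c\,e_J$ from Lemma 3. Split each copy of $c\,a(J)$ into its truncation at $s=\alpha N$ and a remainder. By (P3),
$$\mathbb E|\langle a,\hat x-x\rangle|\le\sqrt{s\alpha/N}+2\alpha=45\varepsilon.$$
Markov's inequality completes the proof. ∎

### 5.3 Sequential Row Test

The test below detects a violated row with probability proportional to the violation. Large violations are cheap to detect, so it looks for them more often.

> **Algorithm 1: Row Test**
>
> **Input:** a row $a$, a threshold $\tau\in[0,1]$, and $x\in B$ with an $(N,\alpha)$-sampler, where $\alpha\le1$ and $N\ge\alpha^{-2}$.
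>
> 1. Select each $\gamma\in\{\alpha,2\alpha,4\alpha,\dots\}\cap(0,1]$ with probability $\gamma/2$. With the remaining probability, return PASS.
> 2. Set $s\gets\alpha^2N/\gamma$ and $W\gets0$.
> 3. While $W<s$:
>    - With probability $1/d$, read all of $a$. Return MISTAKE if $\langle a,x\rangle<\tau$, and PASS if not.
>    - Otherwise, draw $(J,c)$ and set $W\gets W+[c\,a(J)]_s-\tau+2\gamma$.
> 4. Return PASS.

**Lemma 6.** *Let $h=\tau-\langle a,x\rangle$. If $h\ge4\alpha$, then $\mathbb P(\mathrm{MISTAKE})\ge h/32$. For every $h$, the expected number of queries is at most $8\alpha N+2d\,\mathbb P(\mathrm{MISTAKE})$.*

The random full read lets us charge long tests to mistakes. The proof is in Appendix B.1.

### 5.4 Urn Perceptron

An *$(N,M,\alpha)$-learner* receives $a_1,\dots,a_M\in B_*$ in order. Before receiving $a_t$, it outputs $x_t\in B$ together with an $(N,\alpha)$-sampler for $x_t$. On every sequence, it must satisfy
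$$\Big\|\sum_{t=1}^Ma_t\Big\|_*\le\sum_{t=1}^M\langle a_t,x_t\rangle+3\alpha M. \tag{4}$$

**Lemma 7.** *Let $\alpha\in(0,1/2]$.*

*(a) For $\ell_q$, there is a learner with $N=\alpha^{-\bar q}$ and $M=O(\alpha^{-\bar q})$.*

*(b) For every unconditional norm, there is a learner with $N=N(\alpha)$ and $M=O(N\log(d/\alpha))$.*

Both learners are constructed in Appendix B.2. The main algorithm updates the learner only on mistakes.

> **Algorithm 2: Urn Perceptron**
>
> **Input:** $\tau\in[0,1]$, $\delta\in(0,1)$, and an $(N,M,\alpha)$-learner with $\alpha\le1$ and $N\ge\alpha^{-2}$.
>
> 1. Create $n+M$ slots. Put $1,\dots,n$ in the first $n$ and leave the rest empty.
> 2. Set $T\gets\lceil64(n+M)\alpha^{-1}\log(1+M(M+1)/\delta)\rceil$.
> 3. For $t=1,\dots,T$:
>    - Let $x^{(t)}$ be the learner's current vector, and pick a uniformly random slot.
>    - If the slot holds an index $i$, run Algorithm 1 on $A_i$, $\tau$ and $x^{(t)}$.
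>    - On a MISTAKE, give $A_i$ to the learner and write $i$ in an empty slot.
>    - On the $M$th MISTAKE, return the average $\bar a$ of the $M$ rows given to the learner.
> 4. Return $\bar x=\frac1T\sum_tx^{(t)}$.

**Proposition 8.** *If Algorithm 2 returns $\bar a$, then $\sigma\le\|\bar a\|_*<\tau+3\alpha$. The probability that it returns $\bar x$ with $\min_i\langle A_i,\bar x\rangle<\tau-5\alpha$ is at most $\delta$. Its expected number of queries is $O(N(n+M)\log(2M/\delta)+dM)$.*

*Proof.* Every row given to the learner has inner product less than $\tau$ with the current vector, so the first claim follows from (4). By Lemma 6, the expected number of queries is at most $8\alpha NT+2dM$, which gives the third claim.

For the second claim, let $m_t(i)$ be the number of slots holding $i$ before step $t$. Define
$$h_t(i)=\tau-\langle A_i,x^{(t)}\rangle,\qquad\lambda_t(i)=\frac{h_t(i)\mathbf 1[h_t(i)\ge4\alpha]}{32(n+M)},\qquad\Lambda_t(i)=\sum_{u<t}\lambda_u(i).$$
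Given the past, $m_t(i)$ increases by one with probability at least $m_t(i)\lambda_t(i)$, by Lemma 6. Writing $\mathbb E_t$ for this conditional expectation, we get
$$\mathbb E_t\Big[\frac1{m_{t+1}(i)}\Big]\le\frac1{m_t(i)}-\frac{\lambda_t(i)}{m_t(i)+1}\le\frac{e^{-\lambda_t(i)/2}}{m_t(i)}.$$
Thus $\sum_ie^{\Lambda_t(i)/2}/m_t(i)$ is a supermartingale with initial value $n$.

Let $m(i)$ and $\Lambda(i)$ be the values at termination. At least $n-M$ rows still have $m(i)=1$, so $\sum_i1/m(i)\ge n-M$. Subtracting this sum gives
$$\mathbb E\sum_i\frac{e^{\Lambda(i)/2}-1}{m(i)}\le M.$$
The summands are nonnegative and $m(i)\le M+1$. By Markov's inequality, with probability at least $1-\delta$, every row satisfies $\Lambda(i)\le2\log(1+M(M+1)/\delta)$. If $\bar x$ is returned on this event, then
$$\tau-\langle A_i,\bar x\rangle=\frac1T\sum_th_t(i)\le4\alpha+\frac{32(n+M)\Lambda(i)}T\le5\alpha\qquad\text{for all }i.\quad∎$$

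The subtraction cancels the initial potential $n$, which is why no factor $\log n$ appears.

**Query bounds.** A search over $\tau$, given in Appendix B.3, yields the following theorems for $\varepsilon\in(0,1/2]$.

**Theorem 9.** *For $\ell_q$ with $1<q<\infty$ and all $n,d$,*
$$Q(\varepsilon)=O\big(\varepsilon^{-\bar q}(n\log(1/\varepsilon)+d)\big).$$
*If $n\ge\varepsilon^{-\bar q}$, the same bound holds for the running time, with unit cost for real arithmetic, powers and random draws.*

**Theorem 10.** *For every unconditional norm and all $n,d$,*
$$Q(\varepsilon)=O\big(N(\varepsilon/20)(n+d)\log^2(d/\varepsilon)\big)=O\big(\varepsilon^{-2}k(\varepsilon/300)(n+d)\log^2(d/\varepsilon)\big).$$

Theorem 9 matches Theorem 2. For $q\ge2$, Theorems 1 and 9 and the trivial bound $nd$ also determine $Q(\varepsilon)$ within a factor $O(\log(1/\varepsilon))$ for all $n$, $d$ and $\varepsilon\le1/3$.

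## 6 Conclusion

For Q1, controlling the robust increment in place of the variance removes the loss in $d$ for every finite $q>2$. For Q2, the complexity is $\Theta(\varepsilon^{-\bar q}(n\log(1/\varepsilon)+d))$ once $n$ and $d$ are polynomially large in $1/\varepsilon$. For Q3, when $n\ge d$, the number of queries per row in any unconditional norm is determined by $k(\cdot)$, up to a constant in its argument and a factor $\varepsilon^{-2}\log^2(d/\varepsilon)$.

Closing this last gap remains open. Theorem 10 also bounds queries only, and we do not know for which norms its learner can be implemented efficiently.

## References

- A. Andoni, J. Błasiok and A. Filtser. Communication complexity of inner product in symmetric normed spaces. *ITCS*, 2023. Numbering follows arXiv:2211.13473.
- G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.
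- Y. Carmon, Y. Jin, A. Sidford and K. Tian. Coordinate methods for matrix games. *FOCS*, 2020.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 2012.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
- A. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 2001.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
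- J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- T. Li, C. Wang, S. Chakrabarti and X. Wu. Sublinear classical and quantum algorithms for general matrix games. *AAAI*, 2021.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- A. Moulin, E. Esposito and D. van der Hoeven. When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses. *NeurIPS*, 2025.
- Y. Shibukawa and S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.
- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.

## Appendix A. Lower Bounds

### A.1 Proof of Theorem 1

Let $a_1,\dots,a_m\in B_*$ have disjoint supports. Let $r\le n$ be such that any $r$ of them, with repetition allowed, form a matrix of margin at least $3\varepsilon$. We show that $Q=Q(\varepsilon)\ge rm/12$. By monotonicity, we may assume that $n=r$.

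Draw the rows of $A$ independently and uniformly from $a_1,\dots,a_m$. Obtain $A'$ by negating a uniformly random row $i^*$. An $\varepsilon$-solution for $A$ has $\langle A_{i^*},x\rangle\ge2\varepsilon$. It is therefore not an $\varepsilon$-solution for $A'$, whose margin is nonnegative.

Run the algorithm on both matrices with the same random seed. Both runs succeed with probability at least $1/3$, and in that case the run on $A$ sees a nonzero entry of row $i^*$. Since $i^*$ is independent of that run, the expected number of rows in which it sees a nonzero entry is at least $r/3$.

On the other hand, at most $2Q/m$ rows receive more than $m/2$ queries. While a row has shown only zeros, each of its first $m/2$ queries finds a nonzero entry with probability at most $2/m$. The same expectation is therefore at most $4Q/m$, so $Q\ge rm/12$.

For a general norm, take $r=n$ and $m=k(3\varepsilon)$, and let $a_t$ be a norming functional of $x_{S_t}$ supported on $S_t$. For $\ell_q$, we may also take $a_t=e_t$, $m=d$ and $r=\min\{n,\lfloor(3\varepsilon)^{-q}\rfloor\}$. The larger of the two bounds is the one claimed. ∎

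### A.2 Proof of Theorem 2

We prove the two terms separately. By Yao's principle, it suffices to consider deterministic algorithms that never repeat a query and always output some $x\in B$. The notation $o(1)$ refers to $\varepsilon\to0$, uniformly over the allowed $n$ and $d$.

**The instance for the first term.** Set $(\pi,\beta)=((48\varepsilon)^q,1)$ if $q\ge2$, and $(\pi,\beta)=(1,48\varepsilon)$ if $q<2$. In both cases,
$$\beta\pi^{1/q}=48\varepsilon,\qquad\pi\beta^2=(48\varepsilon)^{\bar q}.$$
Let $D=\lfloor d/2\rfloor$, $v=\frac12(2\pi D)^{-1/p}$ and $L=\lfloor\log(1/\varepsilon)/(8\pi\beta^2)\rfloor$. For small $\varepsilon$, the assumption on $d$ gives
$$L\le D/2,\qquad vL^{1/p}\le\varepsilon/2,\qquad\varepsilon^{-q}\le D/4,\qquad\pi\beta^2D\ge\varepsilon^{-3}. \tag{5}$$

Let $P_\beta$ put mass $\pi(1\pm\beta)/2$ on $\pm v$ and the remaining mass on $0$. Let $P_0$ be the same law with $\beta$ replaced by zero. Each row is independently *special* with probability $\varepsilon^{-1/2}/n$, and *ordinary* otherwise.

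- In an ordinary row, the first $D$ entries are i.i.d. from $P_\beta$, conditioned on having at most $2\pi D$ nonzeros and sum at least $v\pi\beta D/2$. By Chebyshev's inequality and (5), this event has probability at least $1/2$.
- In a special row, the first $D$ entries are i.i.d. from $P_0$. One uniformly random entry among the next $D$, called its spike, equals $1/2$.

All other entries are zero.

Let $x^*$ equal $\frac12D^{-1/q}$ on the first $D$ columns, $8\varepsilon$ on the spike columns, and zero elsewhere. Every ordinary row lies in $B_*$ and satisfies $\langle A_i,x^*\rangle\ge\beta\pi^{1/q}/16=3\varepsilon$. For a special row, the first $D$ columns contribute a term of mean zero and variance at most $1/(\pi D)$.

By Markov's and Chebyshev's inequalities and (5), two events hold with probability $1-o(1)$. First, there are at most $\varepsilon^{-3/4}$ special rows. Second, in every special row the first $D$ columns contain at most $2\pi D$ nonzeros and contribute at least $-\varepsilon$. On these events, $x^*\in B$, all rows lie in $B_*$, and $\sigma\ge3\varepsilon$.

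**Many rows remain unresolved.** Suppose that the algorithm makes at most $nL/4$ queries. The first $D$ entries of a row are exchangeable. We may therefore draw them in advance as a sequence $\xi_1,\dots,\xi_D$, and answer the $u$th query to this part of the row with $\xi_u$.

Define $\Gamma_u=\prod_{r\le u}P_\beta(\xi_r)/P_0(\xi_r)$. Under i.i.d. draws from $P_\beta$, this is a nonnegative submartingale with $\mathbb E\Gamma_L=(1+\pi\beta^2)^L\le\varepsilon^{-1/8}$. Doob's inequality, with a factor of two for the conditioning, shows that an ordinary row satisfies
$$\mathbb P\Big(\max_{u\le L}\Gamma_u>\varepsilon^{-1/4}\Big)\le2\varepsilon^{1/8}.$$

Call a row *unresolved* if it received at most $L$ queries, no spike was seen in it, and its observed likelihood ratio $\Gamma$ is at most $\varepsilon^{-1/4}$. This property is determined by the transcript. At most $n/4$ rows receive more than $L$ queries. With probability $1-o(1)$, at most $n/4$ rows are special or have $\max_{u\le L}\Gamma_u>\varepsilon^{-1/4}$. In that case, at least $n/2$ rows are unresolved.

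**Some unresolved row is violated.** Condition on the transcript, which fixes the output $x$. The rows remain independent, because the matrices consistent with a transcript form a product set.

Consider an unresolved row, and let $\xi$ be its observed entries among the first $D$ columns. Its likelihood is at least $P_0(\xi)/2$ if it is special, and at most $2P_\beta(\xi)$ if it is ordinary. Its posterior odds of being special are thus at least $\varepsilon^{-1/4}/(4n)$, and its posterior probability is at least $\varepsilon^{-1/4}/(8n)$.

Given that the row is special, $\langle A_i,x\rangle$ has three parts, which we bound using (5).

- The observed entries contribute at most $vL^{1/p}\le\varepsilon/2$.
- The unobserved entries in the first $D$ columns are symmetric, so they contribute at most zero with probability at least $1/2$.
- The spike is independent of these entries and uniform over at least $D/2$ columns. At most $\varepsilon^{-q}\le D/4$ columns have $x(j)>\varepsilon$, so it contributes at most $\varepsilon/2$ with probability at least $1/2$.

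Hence each unresolved row independently has $\langle A_i,x\rangle\le\varepsilon$ with probability at least $\varepsilon^{-1/4}/(32n)$. If there are $n/2$ unresolved rows, the probability that none does is at most $\exp(-\varepsilon^{-1/4}/64)$.

Since $\sigma\ge3\varepsilon$ with probability $1-o(1)$, the algorithm succeeds with probability $o(1)$. Therefore $Q(\varepsilon)>nL/4=\Omega(n\varepsilon^{-\bar q}\log(1/\varepsilon))$.

**The second term.** For $q\ge2$, Theorem 1 gives $\Omega(d\varepsilon^{-q})$. For $q<2$, take $r=\lfloor(8\varepsilon)^{-2}\rfloor\le n$ rows with independent uniform entries $\pm d^{-1/p}$.

Let $S(j)$ be the sum of the signs in column $j$, and let $x^*=d^{-1/q}\,\mathrm{sgn}(S)$. Each $\langle A_i,x^*\rangle$ has mean $\mathbb E|S(1)|/r\ge(3r)^{-1/2}\ge4\varepsilon$ and variance at most $1/d$. Thus $\sigma\ge3\varepsilon$ with probability at least $1-r/(d\varepsilon^2)=1-o(1)$.

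Suppose that the algorithm makes at most $\eta rd$ queries. Let $U(j)$ be the sum of the observed signs in column $j$. Each query adds a fresh uniform sign to one coordinate of $U$, so $\mathbb E\|U\|_2^2\le\eta rd$. Moreover, $U$ is the conditional expectation of $S$ given the transcript. Jensen's and Khintchine's inequalities therefore give $\mathbb E|U(j)|^{2p-2}=O(r^{p-1})$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|U\|_p^p=O(\eta^{1/2}d\,r^{p/2}).$$

The observed entries contribute at most $d^{-1/p}\|U\|_p/r$ to $\frac1r\sum_i\langle A_i,x\rangle$. This bound has expectation $O(\eta^{1/(2p)}\varepsilon)$, which is at most $\varepsilon/20$ for a small constant $\eta$. Given the transcript, the unobserved entries contribute at most zero with probability at least $1/2$. The success probability is thus at most $1/2+1/20+o(1)<2/3$. Hence $Q(\varepsilon)=\Omega(d\varepsilon^{-2})$. ∎

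## Appendix B. Details of Algorithms

### B.1 Proof of Lemma 6

Fix the selected $\gamma$. By (2) and (P1), $\mathbb E\phi_s(c\,a(J))\le\gamma$. By (P3), the increments of $W$ have mean in $[-h+\gamma,-h+3\gamma]$ and variance at most $s\gamma$. Each increment is at most $s+2\gamma$. The assumption $N\ge\alpha^{-2}$ gives $s\ge\gamma$.

Suppose that $h\ge4\alpha$. Since $h\le2$, some available $\gamma$ lies in $(h/8,h/4]$. For this value, the increments have mean at most $-\gamma$. Kingman's (1962) inequality states that a random walk started at zero, with i.i.d. increments of mean $-\mu<0$ and variance $V$, has expected supremum at most $V/(2\mu)$.

Here this bound is at most $s/2$, so with probability at least $1/2$ the walk never reaches $s$. In that case the row is eventually read, and MISTAKE is returned. Hence $\mathbb P(\mathrm{MISTAKE})\ge\gamma/4\ge h/32$.

For the cost, let $I$ be the number of iterations begun. The row is read in full with probability $\mathbb E[I]/d$, so the expected number of queries is at most $2\mathbb E[I]$.

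If $h>0$, every full read returns MISTAKE, and so $\mathbb E[I]=d\,\mathbb P(\mathrm{MISTAKE})$. If $h\le0$, the increments have mean at least $\gamma$, and Wald's identity gives $\mathbb E[I\mid\gamma]\le(2s+2\gamma)/\gamma\le4\alpha^2N/\gamma^2$. Averaging over $\gamma$ gives
$$\mathbb E[I]\le\sum_\gamma2\alpha^2N/\gamma\le4\alpha N.\quad∎$$

### B.2 Proof of Lemma 7

**Part (a).** For $x=0$, take $c=0$. For any other $x\in B$, choose $J=j$ with probability $|x(j)|^q/\|x\|_q^q$, and set $c=\|x\|_q^q\,x(J)/|x(J)|^q$. Then $\mathbb E[c\,e_J]=x$. Since $p(q-1)=q$,
$$\mathbb E|c\,a(J)|^p\le\|x\|_q^p\|a\|_p^p\le1.$$
Apply (P2) with $r=\min\{p,2\}$ and $s=\alpha^{1-\bar q}$. Because $(r-1)(\bar q-1)=1$, we obtain (2) with $N=\alpha^{-\bar q}$.

Let $R=\max\{1,p-1\}\,\alpha^{1-\bar q}$, $M=\lceil R/\alpha\rceil$ and $F(z)=(\|z\|_p^p+R^p)^{1/p}$. The learner outputs $x_t=\nabla F(a_1+\dots+a_{t-1})$, where
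$$\nabla F(z)=\mathrm{sgn}(z)\,(|z|/F(z))^{p-1}\in B.$$

If $p\le2$, the scalar inequality $|u+y|^p\le|u|^p+p\,\mathrm{sgn}(u)|u|^{p-1}y+2|y|^p$ gives, for $a\in B_*$,
$$F(z+a)^p\le F(z)^p+pF(z)^{p-1}\langle\nabla F(z),a\rangle+2.$$
If $p>2$, the $(p-1)$-smoothness of $\frac12\|\cdot\|_p^2$ (Grove et al., 2001), applied at $(z,R)\in\mathbb R^{d+1}$, gives
$$F(z+a)^2\le F(z)^2+2F(z)\langle\nabla F(z),a\rangle+p-1.$$
In both cases, concavity of the root and $F\ge R$ yield $F(z+a)\le F(z)+\langle\nabla F(z),a\rangle+2\alpha$. Summing over the rounds and using $F(0)=R\le\alpha M$ proves (4).

**Part (b).** The learner runs entropic follow-the-regularized-leader over the samplers themselves. Let $s=\alpha N$, take $\mathcal C$ from Lemma 3, and set $K=d|\mathcal C|$ and $M=\lceil N\log K\rceil$. The upper bound on $N(\alpha)$ in Section 2 gives $\log K=O(\log(d/\alpha))$.

Let $\mathcal W$ be the set of distributions on $[d]\times\mathcal C$ that are $(N,\alpha)$-samplers for some point of $B$. This set is convex and compact. Let $\nu$ be uniform on $[d]\times\mathcal C$, and define
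$$g_t(j,c)=[c\,a_t(j)]_s,\qquad G_t(w)=\sum_{r\le t}\mathbb E_w[g_r]-s\,\mathrm{KL}(w;\nu),\qquad\Phi_t=\max_{w\in\mathcal W}G_t(w).$$
The learner outputs the maximizer $w_t$ of $G_{t-1}$ over $\mathcal W$, together with $x_t=\mathbb E_{w_t}[c\,e_J]$.

The distribution $w_t$ is the KL projection of a Gibbs distribution onto $\mathcal W$. The Pythagorean inequality (Csiszár, 1975) therefore gives $G_{t-1}(w)\le\Phi_{t-1}-s\,\mathrm{KL}(w;w_t)$ for $w\in\mathcal W$. Using the Gibbs variational formula, the bound $e^y\le1+y+y^2$ for $|y|\le1$, and (P3), we obtain
$$\Phi_t-\Phi_{t-1}\le s\log\mathbb E_{w_t}e^{g_t/s}\le\mathbb E_{w_t}[g_t+g_t^2/s]\le\langle a_t,x_t\rangle+\alpha.$$

By Lemma 3, every $u\in B$ has a sampler $w\in\mathcal W$. It satisfies $\mathbb E_w[g_t]\ge\langle a_t,u\rangle-\alpha$ by (P3). Hence $\Phi_M\ge\|\sum_ta_t\|_*-\alpha M-s\log K$. Since $\Phi_0\le0$ and $s\log K\le\alpha M$, inequality (4) follows. ∎

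### B.3 Proofs of Theorems 9 and 10

We maintain $x\in B$ and an interval $[l,l+\Delta]\subseteq[0,1]$ such that
$$\min_i\langle A_i,x\rangle\ge l\qquad\text{and}\qquad\sigma\le l+\Delta.$$
Initially $x=0$, $l=0$ and $\Delta=1$.

While $\Delta>\varepsilon$, run Algorithm 2 with a fresh learner and parameters $\tau=l+\Delta/2$, $\alpha=\Delta/20$ and $\delta=\varepsilon/(40\Delta)$. If it returns $\bar x$, set $x\gets\bar x$ and $l\gets l+\Delta/4$. In either case, then set $\Delta\gets3\Delta/4$.

By Proposition 8, each stage preserves the invariant except with probability $\delta$. These probabilities sum to at most $1/10$, and the invariant makes the final $x$ an $\varepsilon$-solution. Aborting at ten times the bound on the expected cost gives a worst-case bound, with success probability at least $4/5$.

**Theorem 9.** If $n<\varepsilon^{-\bar q}$, reading the whole matrix meets the query bound. Otherwise, Lemma 7(a) and Proposition 8 bound the cost of a stage by $O(\Delta^{-\bar q}(n\log(1/\varepsilon)+d))$. The sum over stages is geometric.

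For the running time, each update recomputes $x_t$, an alias table for $J$ and the running average in $O(d)$ time. A full read also takes $O(d)$ time. Every other step, including each sample, takes constant time. The time is therefore bounded by the same expression. ∎

**Theorem 10.** Let $N=N(\varepsilon/20)$. Every stage has $N(\alpha)\le N$, and $\log N=O(\log(d/\varepsilon))$. If $n\le N\log(d/\varepsilon)$, read the whole matrix. Otherwise, Lemma 7(b) gives $M=O(n)$, so each of the $O(\log(1/\varepsilon))$ stages costs $O(N(n+d)\log(d/\varepsilon))$. Lemma 4 gives the second form of the bound. ∎

## Appendix C. Quantum Queries

Here entries may be queried in superposition. As in Li et al. (2021), the output is a short classical description of $x$. We do not claim that the powers of $\varepsilon$ are optimal.

**Proposition 11.** *For $\ell_q$ with $2\le q<\infty$, a quantum algorithm making $\tilde O(\sqrt n\,\varepsilon^{-2q}+\sqrt d\,\varepsilon^{-3q})$ queries outputs a description of an $\varepsilon$-solution with probability at least $2/3$. Each coordinate can then be computed with $O(\varepsilon^{-q})$ queries.*

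*Proof.* We use three standard routines, each amplified at logarithmic cost.

- A minimum or maximum of $m$ values can be found with $O(\sqrt m)$ evaluations (Dürr and Høyer, 1996).
- If a procedure accepts with probability $\mu$, its output conditioned on acceptance can be sampled with $O(\mu^{-1/2})$ calls (Brassard et al., 2002).
- The probability $\mu$ can be estimated within a factor $1\pm\alpha$ with $O(\mu^{-1/2}/\alpha)$ calls (Brassard et al., 2002).

Let $\alpha$ be a small constant times $\varepsilon$. Run the learner of Lemma 7(a) for $M=\lceil N\rceil$ rounds, storing only the indices of the chosen rows. A coordinate of their sum $z$ costs at most $M$ queries.

In each round, first find $\|z\|_\infty$. If $z=0$, then $x_t=0$ and all inner products are known. Otherwise, consider drawing a uniform $j$ and accepting it with probability $|z(j)|^p/\|z\|_\infty^p$. The acceptance probability is at least $1/d$, and an accepted index has the law of $J$. We can therefore sample $J$ with $\tilde O(M\sqrt d)$ queries, and estimate $\|z\|_p^p$ within a factor $1\pm\alpha$ with $\tilde O(M\sqrt d/\alpha)$ queries. The estimate determines $c=\|z\|_p^p/(z(J)F(z)^{p-1})$ up to a common factor $1\pm O(\alpha)$.

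Draw $O(N\log(2nM))$ samples, and estimate $\langle A_i,x_t\rangle$ by the average of $[c\,A_i(J)]_{\alpha N}$. By (P3) and Bernstein's inequality, with probability at least $9/10$ these estimates have error $O(\alpha)$ for all rows in all rounds. Find the row with the smallest estimate using $\tilde O(N\sqrt n)$ queries, and give it to the learner.

By (4), some round has $\langle a_t,x_t\rangle\ge\sigma-3\alpha$. Hence the round whose smallest estimate is largest has $\min_i\langle A_i,x_t\rangle\ge\sigma-O(\alpha)$. Output the row indices defining its $z$, together with an estimate $\hat F\in[F(z),(1+O(\alpha))F(z)]$. The vector $\mathrm{sgn}(z)(|z|/\hat F)^{p-1}$ is then an $\varepsilon$-solution. The total cost is $\tilde O(N^2\sqrt n+N^3\sqrt d)$. ∎
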